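# Optimal Sample–Query Tradeoffs for Parameterized Uniformity Testing in the Huge Object Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples and queries are needed, in the Huge Object Model, to test whether a distribution over $\{0,1\}^n$ is uniform on some set of $m$ strings. For every $t\le m$, we give a tester with $O(t+m^{2/3}/\varepsilon^{4/3}+\sqrt m/\varepsilon^2)$ samples and $O(t+m^2n/(\varepsilon^4t^2))$ queries. Compared with the tester of Canonne, Sen, and Yang, this replaces $\varepsilon^{-13}$ by $\varepsilon^{-4}$ and removes all logarithmic factors. We prove that the tradeoff is optimal in $m$, $n$ and $\varepsilon$, up to polylogarithmic factors, among adaptive testers with at most $m/\mathrm{polylog}\,m$ samples.

For a small fixed $\varepsilon$ and $n^{1+\Omega(1)}\le m\le 2^{\sqrt n}$, we determine the query complexity up to constants: it is $\Theta(m^{2/3}(n/\log_n m)^{1/3})$. For non-adaptive testers it is $\tilde\Theta(\min\{m,m^{2/3}n\})$.

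## 1 Introduction

In distribution testing [BFRSW00], an algorithm must decide from few samples whether a distribution has a property or is far from having it. The Distribution over Huge Objects (DoHO) model of Goldreich and Ron [GR23b] treats samples that are too long to read. Each sample is an $n$-bit string, each inspected bit costs one query, and distance is the earth mover distance (EMD) over the normalized Hamming metric.

We consider *$m$-uniformity*, the property of being uniform on an unspecified set of $m$ strings. For constant distance $\varepsilon$, it can be tested non-adaptively with $\tilde O(m)$ queries [GR23b] or with $O(m^{2/3}n)$ queries [CSY25].

**The gap, and our focus.** Canonne, Sen, and Yang [CSY26] gave an adaptive tester that interpolates between these bounds. For $t\le m$ and $\varepsilon=\Omega(t/m)$, it uses
$$\tilde O\Big(t+\frac{m^{2/3}}{\varepsilon^{13/3}}+\frac{\sqrt m}{\varepsilon^{9/2}}\Big)\text{ samples}\quad\text{and}\quad \tilde O\Big(\frac t\varepsilon+\frac{m^2n}{\varepsilon^{13}t^2}\Big)\text{ queries.}$$
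For constant $\varepsilon$ and $m\ge n$, the best choice of $t$ gives $\tilde O(m^{2/3}n^{1/3})$ queries.

Their lower bounds are polynomially smaller. Adaptive testers with $s\le\tilde O(m^{3/4})$ samples need $\tilde\Omega(mn/s)$ queries. Non-adaptive testers need $\tilde\Omega(\sqrt{mn})$ queries or $\tilde\Omega(m)$ samples. Since $\sqrt{mn}\le m^{2/3}n^{1/3}$ for $m\ge n$, these bounds do not yet separate the adaptive and non-adaptive query complexities.

> *What is the true tradeoff between samples and queries, and how much does adaptivity save?*

### 1.1 Our results and techniques

We improve the tester and both lower bounds until they match. In our results, tildes hide powers of $\log m$. The lower bounds assume $m\le2^{n/20}$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant.

**Theorem 1.1** (Upper bound; informal, see Theorems 3.1 and 3.2). *For all $\varepsilon$ and $1\le t\le m$, one can test $m$-uniformity with*
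$$O\Big(t+\frac{m^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt m}{\varepsilon^2}\Big)\text{ samples}\quad\text{and}\quad O\Big(t+\frac{m^2n}{\varepsilon^4t^2}\Big)\text{ queries.}$$
*For fixed $\varepsilon$, $n\le m\le2^{\sqrt n}$ and $m^{2/3}\le t\le m^{1-\Omega(1)}$, the factor $n$ improves to $n/\log_nm$.*

**Theorem 1.2** (Non-adaptive lower bound; informal, see Theorem 4.1). *A non-adaptive tester needs $\tilde\Omega(m)$ samples or $\tilde\Omega(m^{2/3}n/\varepsilon^{4/3})$ queries.*

**Theorem 1.3** (Adaptive lower bound; informal, see Theorem 5.1). *A tester with $s\le m/\mathrm{polylog}\,m$ samples needs $\tilde\Omega(m^2n/(\varepsilon^4s^2))$ queries.*

| | [CSY26] | This paper |
|---|---|---|
| Adaptive upper bound | $\tilde O(t/\varepsilon+m^2n/(\varepsilon^{13}t^2))$ | $O(t+m^2n/(\varepsilon^4t^2))$ |
| Non-adaptive lower bound | $\tilde\Omega(\sqrt{mn})$, for $s\lesssim m$ | $\tilde\Omega(m^{2/3}n/\varepsilon^{4/3})$, for $s\lesssim m$ |
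| Adaptive lower bound | $\tilde\Omega(mn/s)$, for $s\lesssim m^{3/4}$ | $\tilde\Omega(m^2n/(\varepsilon^4s^2))$, for $s\lesssim m$ |

*Table 1: Query bounds. The limits on the number $s$ of samples omit logarithmic factors.*

**Corollary 1.4** (Tight bounds). *Fix $\gamma>0$. Let $\varepsilon\le\varepsilon_0$, let $m\le2^{n/20}$ be sufficiently large, and put $t_*=m^{2/3}n^{1/3}/\varepsilon^{4/3}$. For an absolute constant $C$, the following hold.*

1. *If $Cm^{2/3}/\varepsilon^{4/3}\le s\le m/(C\log^6m)$, the optimal query complexity with at most $s$ samples is $\tilde\Theta(t_*+m^2n/(\varepsilon^4s^2))$. The tilde can be dropped if $s\le m^{1-\gamma}$ and $m\le n^{1/\gamma}$.*
2. *If $m\ge n/\varepsilon^4$, the query complexity with no limit on samples is $\tilde\Theta(t_*)$.*
3. *For fixed $\varepsilon$ and $n^{1+\gamma}\le m\le2^{\sqrt n}$, it is $\Theta(m^{2/3}(n/\log_nm)^{1/3})$.*
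4. *The non-adaptive query complexity is $\Theta(m^{2/3}n/\varepsilon^{4/3})$ whenever this quantity is at most $m^{1-\gamma}$. For fixed $\varepsilon$, it is always $\tilde\Theta(\min\{m,m^{2/3}n\})$.*

For example, if $\varepsilon$ is fixed and $n^{3+\gamma}\le m\le n^{O(1)}$, adaptivity saves a factor $\Theta(n^{2/3})$. We do not determine the tradeoff for more than $m$ samples, or the logarithmic factors outside the stated ranges.

### 1.2 The adaptive $m$-uniformity tester

The potential $\sum_xD(x)(mD(x)-1)^2$ vanishes exactly on $m$-uniform distributions, and it can be estimated from two-way and three-way collisions. Its terms are nonnegative, so we may restrict the sum to any set $B$ without harming completeness. We choose a random $B$ of mass about $1/k$ and read in full only the samples that fall in $B$.

The set $B$ is cut out by parity checks of increasing length. Most samples fail an early check, so membership is cheap to decide. Distant strings still enter $B$ almost independently. We show that if $D$ is far from $m$-uniform, then either its deviation is spread out enough for $B$ to catch a proportional share, or its potential is large enough to detect directly.

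### 1.3 A non-adaptive lower bound

Our instances consist of small clusters, each varying on a few secret coordinates. The samples from one cluster, restricted to those coordinates, form a binary matrix. We construct yes- and no-instances in which this matrix has the same law on any two rows, on any two columns, and on any row together with any column.

By Kőnig's theorem, a cluster is then informative only if three different samples are queried at three different secret coordinates. For constant $\varepsilon$, the information in $q$ non-adaptive queries is therefore about $(q/n)^3/m^2$.

### 1.4 An adaptive lower bound

Following [CSY26], we add decoy clusters of mass about $1/s$. The informative clusters need three samples to reveal anything, and among clusters sampled three times they form a fraction of about $(s/m)^2$. Finding a secret coordinate of a cluster takes about $n$ queries. The chain rule for relative entropy turns this into a bound for arbitrary adaptive testers.

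### 1.5 Related work

The closest work is [CSY26]. Besides the decoys, we take from it the idea of discarding heavy clusters, which we use in Theorem 3.2. Testing through second and third moments is due to Batu and Canonne [BC17] and Diakonikolas, Kane, and Stewart [DKS18]. The latter paper also uses the defect defined below, and hard instances with weights $1\pm\varepsilon$.

Sparse parities were used to detect Hamming distance in [KOR00], and parities whose density depends on the row appear in [MA20]. Our division of work among scales follows Levin's work investment strategy (see [Gol17]). Making strings distinct by altering $\log m$ bits comes from [GR23b]. Moment matching was used for support size in [RRSS09], and for grainedness in [GR23a, CSY25]. For other results on adaptivity in the DoHO model, see [CFGMS23, AF24, AFL24].

## 2 Preliminaries

Let $\mathcal X=\{0,1\}^n$, $m\le2^n$ and $\ell=\lceil\log_2m\rceil$. We write $|x-y|$ for Hamming distance and $d_H(x,y)=|x-y|/n$. The closed $d_H$-ball of radius $\delta$ is $\mathrm{Ball}(x,\delta)$. We write $N^{(j)}=N(N-1)\cdots(N-j+1)$.

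**Definition 2.1** (EMD). The distance between two distributions on $\mathcal X$ is the minimum of $\mathbb E\,d_H(x,y)$ over their couplings. Equivalently, it is the largest difference between their expectations of a 1-Lipschitz function $g:\mathcal X\to[0,1]$.

**Definition 2.2** (Tester). A tester has query access to the bits of independent samples from $D$. With probability at least $2/3$, it must accept if $D$ is $m$-uniform, and reject if $D$ is *$\varepsilon$-far*, meaning at distance at least $\varepsilon$ from every $m$-uniform distribution. Complexities are worst-case. A tester is *non-adaptive* if its queries depend only on its coins.

Unqueried samples can be omitted, so a tester with $q$ queries needs at most $q$ samples. If we draw $\mathrm{Poi}(\lambda m)$ samples, the numbers $N_x$ of occurrences of the strings $x$ are independent, with $N_x\sim\mathrm{Poi}(\lambda mD(x))$.

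**Fact 2.3.** *We have $d_{TV}(\mathrm{Bin}(F,\zeta),\mathrm{Poi}(F\zeta))\le\zeta$ and $d_{TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|\sqrt x-\sqrt y|$.*

The first inequality is from [BH84]. The second follows from the Hellinger affinity $e^{-(\sqrt x-\sqrt y)^2/2}$ of the two laws.

## 3 An adaptive tester for $m$-uniformity testing

**Theorem 3.1.** *For all $1\le t\le m\le2^n$ and $\varepsilon\in(0,1]$, there is a tester for $m$-uniformity with $O(t+m^{2/3}/\varepsilon^{4/3}+\sqrt m/\varepsilon^2)$ samples and $O(t+m^2n/(\varepsilon^4t^2))$ queries.*

**Theorem 3.2.** *Fix $\varepsilon,\gamma\in(0,1)$. If $n\le m\le2^{\sqrt n}$ and $m^{2/3}\le t\le m^{1-\gamma}$, there is a tester with $O(t)$ samples and $O(t+m^2n/(t^2\log_nm))$ queries. The constants depend on $\varepsilon$ and $\gamma$.*

We first state five lemmas, proved in Appendix A. Let $\phi(u)=u(u-1)^2$. Define the *defect* $w$, viewed as a measure, and the *potential* $\Phi$ by
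$$w(x)=\min\{D(x),|D(x)-1/m|\},\qquad\Phi(B)=\sum_{x\in B}\phi(mD(x)).$$

**Lemma 3.3** (Defect forces potential). *If $D(B)>0$, then*
$$\Phi(B)\ge\frac{m\,w(B)^2}{4D(B)}\quad\text{and}\quad\Phi(B)\ge\frac{m^2w(B)^2}{2|B|}.$$

Given $\mathrm{Poi}(\lambda m)$ samples, we estimate $\Phi(B)$ by
$$Z(B,\lambda)=\sum_{x\in B}\Big(\frac{N_x^{(3)}}{\lambda^3}-\frac{2N_x^{(2)}}{\lambda^2}+\frac{N_x}{\lambda}\Big).$$
Put $\kappa(\lambda)=\lambda^{-2}+\lambda^{-3}$.

**Lemma 3.4** (Estimation). *Fix $B\subseteq\mathcal X$ and $\theta>0$.*

(i) *If $D$ is $m$-uniform, then $\Pr[Z(B,\lambda)>\theta]\le6mD(B)\kappa(\lambda)/\theta^2$.*

(ii) *Suppose $\Phi(B)\ge2\theta$ and $\theta^2\ge\Gamma M\kappa(\lambda)$, where $\Gamma\ge1$ and $M\ge\max\{1,\theta,mD(B)\}$. Then $\Pr[Z(B,\lambda)\le\theta]=O(\Gamma^{-1/3})$.*

The next two lemmas describe where the defect of a far distribution lies.

**Lemma 3.5** (Rounding). *Let $\mu$ be a measure on $\mathcal X$, and let $0<\alpha\le\mu(\mathcal X)\le1$. Let $\rho(x)$ be the least radius with $\mu(\mathrm{Ball}(x,\rho(x)))\ge\alpha$. There is a set $F$ with $|F|\le\mu(\mathcal X)/\alpha$ and $d_H(x,F)\le2\rho(x)$ for all $x$. Moreover, the distance from $D$ to $m$-uniformity is at most*
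$$4\sum_xw(x)\rho(x)+\frac\ell n\,w(\mathcal X)+\frac2{\alpha m}.$$

Fix a sufficiently small absolute constant $c>0$, and let $\varepsilon_j=c\,\varepsilon\,2^{0.9j}$.

**Lemma 3.6** (Spread defect or large potential). *Let $1\le k\le n$ and $k\le\max\{1,\varepsilon^2m\}$. If $D$ is $\varepsilon$-far, then at least one of the following holds.*

(a) *For some $j\ge1$, there is a set $A$ with $w(A)\ge\varepsilon_j$ and $w(\mathrm{Ball}(x,2^{-j}))\le8\varepsilon/k$ for all $x\in A$.*

(b) *$\Phi(\mathcal X)\ge c\,m\varepsilon^2k(1+\varepsilon^2k)$.*

Let $k$ and $1/\delta$ be powers of two. For $1\le i\le\log_2k$, draw an affine form
$$f_i(x)=b_{i,0}+\sum_{l=1}^{i/\delta}b_{i,l}\,x_{j_{i,l}}\pmod 2,$$
with all bits $b_{i,l}$ and coordinates $j_{i,l}$ independent and uniform. A *$(k,\delta)$-filter* is the set $B$ on which all these forms vanish.

**Lemma 3.7** (Filters). *Each fixed $x$ lies in $B$ with probability $1/k$, and its membership can be decided with at most $4/\delta$ queries in expectation over the filter.*

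*Suppose also that $w(A)\ge c\varepsilon$ and $w(\mathrm{Ball}(x,\delta))\le8\varepsilon/k$ for all $x\in A$. Then, for an absolute constant $p>0$, with probability at least $p$ we have both $w(A\cap B)\ge w(A)/(2k)$ and $D(B)\le1/(pk)$.*

Let $\Lambda$ be a sufficiently large absolute constant, and set
$$s(k)=\Big(\frac{km^2}{\varepsilon^4}\Big)^{1/3}+\Big(\frac{km}{\varepsilon^4}\Big)^{1/2},\qquad\lambda=\frac{\Lambda s(k)}m.$$

> **Algorithm 1** (parameter: a power of two $k$). Every statistic uses fresh samples.
>
> 1. Compute $Z(\mathcal X,\lambda/k)$ by reading its samples in full. Reject if it exceeds $\theta_0=\frac c2m\varepsilon^2k(1+\varepsilon^2k)$.
> 2. For each $j\ge1$ with $\varepsilon_j\le1$, let $\lambda_j=2^{-1.1j}\lambda$ and repeat the following $\lceil3/p\rceil$ times.
>    - Draw a $(k,2^{-j})$-filter $B$.
>    - Compute $Z(B,\lambda_j)$, reading in full only the samples in $B$.
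>    - Reject if it exceeds $\theta_j=pm\varepsilon_j^2/(32k)$.
> 3. Accept.

*Proof of Theorem 3.1.* Let $k^*=t^3\varepsilon^4/m^2$, so that $k^*\le\varepsilon^4m$. Run Algorithm 1 with the largest power of two $k\le\max\{1,\min\{n,k^*\}\}$.

The choice of $\lambda$ gives $\kappa(\lambda)\le2m\varepsilon^4/(\Lambda^2k)$. Also $\kappa(\lambda/y)\le y^3\kappa(\lambda)$ for $y\ge1$. With $M_0=m(1+\varepsilon^2k)^2$ and $M_1=m/(pk)$, it follows that
$$\frac{\theta_0^2}{M_0\,\kappa(\lambda/k)}=\Omega(\Lambda^2),\qquad\frac{\theta_j^2}{M_1\,\kappa(\lambda_j)}=\Omega(\Lambda^22^{0.3j})\quad(j\ge1).\tag{1}$$

**Completeness.** Every filter satisfies $\mathbb E\,D(B)=1/k$. By Lemma 3.4(i) and (1), an $m$-uniform $D$ is rejected with probability $O(\Lambda^{-2}\sum_{j\ge0}2^{-0.3j})$, which is at most $1/10$.

**Soundness.** Let $D$ be $\varepsilon$-far and apply Lemma 3.6. In case (b), Step 1 rejects with probability at least $0.95$, by (1) and Lemma 3.4(ii) with $M=M_0$.

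In case (a), we have $\varepsilon_j\le w(A)\le1$, so Step 2 uses scale $j$. With probability at least $0.95$, some filter at that scale satisfies the conclusion of Lemma 3.7. For that filter, Lemma 3.3 gives $\Phi(B)\ge pm\varepsilon_j^2/(16k)=2\theta_j$. By Lemma 3.4(ii) with $M=M_1$, it then causes rejection with probability at least $0.95$.

**Sample complexity.** The expected number of samples is $O(\lambda m/k+\sum_j\lambda_jm)=O(s(k))$. Since $s(k^*)=t+t\sqrt{t/m}\le2t$, we have $s(k)\le s(1)+2t$.

**Query complexity.** The expected number of queries is
$$O\Big(\frac{n\lambda m}k+\sum_{j\ge1}\lambda_jm\Big(2^j+\frac nk\Big)\Big)=O\Big(\frac{n\,s(k)}k\Big).$$
If $k^*\le n$, then $k\ge k^*/2$. As $s(k)/k$ is decreasing, $ns(k)/k\le4nt/k^*=4m^2n/(\varepsilon^4t^2)$. If $k^*>n$, then $n/2<k\le k^*$, and $ns(k)/k\le4t$.

Finally, stop the algorithm if either cost exceeds 20 times its bound in expectation. This adds at most $1/10$ to the error. ∎

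To prove Theorem 3.2, we compare samples only until they first differ.

*Proof of Theorem 3.2.* Constants may now depend on $\varepsilon$ and $\gamma$. We may assume that $\log_nm$, and hence $n$, is large, since otherwise Theorem 3.1 suffices. We may also take $t$ to be an integer.

Let $k$ be the largest power of two at most $t^3/m^2$, so that $k\le\varepsilon^2m$. Let $\delta\in(\varepsilon/32,\varepsilon/16]$ be a power of two. Put $\lambda=\Lambda t/m$ for a large constant $\Lambda$, and $\theta=p\varepsilon^2m/(2^{15}k)$. Perform $\lceil6/p\rceil$ independent rounds of the following steps.

1. Draw a $(k,\delta)$-filter $B$ and a list $J$ of $\lceil16\ln(m)/\varepsilon\rceil$ independent uniform coordinates.
2. Draw $t$ samples, and read the coordinates $J$ of those in $B$. Let $B'$ consist of the strings of $B$ whose restriction to $J$ was not seen.
3. Draw $\mathrm{Poi}(\lambda m)$ fresh samples and find those in $B'$. For each pair of these that agree on $J$, decide equality by scanning coordinates in random order until a difference appears or all have been read. Reject if $Z(B',\lambda)>\theta$.

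**Completeness.** We have $\kappa(\lambda)\le2m/(\Lambda^2k)$, so $\theta^2/(M_1\kappa(\lambda))=\Omega(\Lambda^2)$, where $M_1=m/(pk)$. Lemma 3.4(i) bounds the total error by $1/10$.

**Soundness.** Apply Lemma 3.5 with $\mu=D$ and $\alpha=8/(\varepsilon m)$. Since $\ell/n\le\varepsilon/4$, it gives $\sum_xw(x)\rho(x)\ge\varepsilon/8$. Hence the set $A=\{x:\rho(x)>\varepsilon/16\}$ has $w(A)\ge\varepsilon/16$. For $x\in A$, we have $D(\mathrm{Ball}(x,\varepsilon/16))<\alpha\le8\varepsilon/k$. As $w\le D$, Lemma 3.7 applies to $A$.

For any fixed $B$, a string of $A\cap B$ is removed in Step 2 with probability at most $t(\alpha+1/m)\le1/4$. By Markov's inequality, at least half of $w(A\cap B)$ survives with probability at least $1/2$. So with probability at least $p/2$, a round has $w(B')\ge\varepsilon/(64k)$ and $D(B')\le1/(pk)$. In that case $\Phi(B')\ge2\theta$, by Lemma 3.3. By Lemma 3.4(ii), some round rejects with probability at least $9/10$.

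**Sample and query complexity.** It suffices to bound the expected cost for $m$-uniform $D$, because we can reject when a cost exceeds 20 times this bound. The number of samples and the cost of filtering are $O(t)$. Reading $J$ costs $O((t/k)\log m)$.

Choose an integer $h=\Theta(\log_nm)$ with $(n+1)^{h+1}\le m/t$. Scanning $x$ and $y$ costs $O(n/(|x-y|+1))$ in expectation. Each ordered pair of support strings, equal or not, occurs as a pair of samples $\lambda^2$ times in expectation. The pairs with $|x-y|\le h$ therefore cost
$$O\big(\lambda^2(m/k)(n+1)^hn\big)=O(t/k).$$

For the other pairs, group the support strings in $B$ by their restriction to $J$. A group of size $g$ survives Step 2 with probability $(1-g/m)^t\le m/(gt)$. It thus contributes at most $\lambda^2gm/t$ scanned pairs in expectation. The group sizes sum to $m/k$ in expectation, so there are $O(t/k)$ such pairs, each costing $O(n/h)$.

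The theorem follows because $t/k\le2m^2/t^2$ and $\log m=O(n/\log_nm)$. ∎

## 4 A non-adaptive lower bound for $m$-uniformity testing

For suitable absolute constants $c_0,\varepsilon_0>0$, both lower bounds hold under the following conditions, where $L$ and $s$ are integers:
$$m\le2^{n/20},\qquad0<\varepsilon\le\varepsilon_0,\qquad L\ge3,\qquad1\le s\le c_0\,m^{1-1/L}/L^6.\tag{2}$$

**Theorem 4.1.** *Under (2), every non-adaptive tester with at most $s$ samples makes $\Omega\big(m^{2/3}n/(L^8\varepsilon^{4/3})\big)$ queries.*

**Shapes.** Put $R=2L^2$, $b=\lceil\log_2L^2\rceil$ and $r=3b+1$. Then $r\le R$, and (2) gives $r\le\log_2m+4\le n$.

A *shape* is a nonzero function $U:\{0,1\}^r\to[0,\infty)$. Its *mass* is $\|U\|=\sum_vU(v)$, and it is *flat* if its values lie in $\{0,1\}$. Let $\mathbf e$ be the unit mass at $0^r$. An *isometry* of a cube permutes the coordinates and then adds a fixed string modulo 2.

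Let $M_N(U)$ be the average of $(gU)^{\otimes N}$ over the isometries $g$ of $\{0,1\}^r$. This is a measure of total mass $\|U\|^N$ on $N\times r$ binary matrices. For a finitely supported signed measure $\mu$ on shapes, put $M_N(\mu)=\sum_U\mu(U)M_N(U)$. A *line* of a matrix is a row or a column.

The next lemma is the main construction. It is proved in Appendix B, as is Lemma 4.3.

**Lemma 4.2** (Two lines reveal nothing). *There is an absolute constant $C_0\ge1$ such that, for all $L\ge3$ and $0<\eta\le1/2$, there are finitely supported nonnegative measures $\mu_0,\mu_1$ on shapes with the following properties.*

(i) *$\mu_0$ is supported on flat shapes, and $\mu_1((1+\eta)\mathbf e)=1/2$.*

(ii) *Every shape used has mass at most $R$ and nonzero values at least $1/2$. Also $\sum_U\mu_i(U)\|U\|\le C_0$ for $i=0,1$.*

(iii) *For $1\le N\le L$, the measures $M_N(\mu_0)$ and $M_N(\mu_1)$ have the same marginal on the union of any two lines.*

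(iv) *For $1\le N\le L$, we have $|M_N(\mu_1)-M_N(\mu_0)|\le\eta^2R^NM_N(\mu_0)$ pointwise.*

**The instances.** Let $c_1$ be a sufficiently small absolute constant, and take $c_0=c_1/3200$ and $\varepsilon_0=1/(1024C_0)$. Set
$$\eta=512C_0\varepsilon,\qquad\lambda=100s/m,\qquad a=m/(8C_0).$$
By (2),
$$\lambda R^3\le c_1/4\qquad\text{and}\qquad m(\lambda R)^L\le1.\tag{3}$$

Fix a *decoy*: a set of $K$ strings in $\mathcal X$, each of weight 1, where $1\le K\le c_1/\lambda$. Regard shapes as measures on $\mathcal X$ by appending zeros. For $i\in\{0,1\}$, build a random distribution $D_i$ as follows.

1. Independently take $\mathrm{Poi}(ae^{\lambda\|U\|}\mu_i(U))$ copies of each shape $U$, and $\mathrm{Poi}(ae^{\lambda K}/K)$ copies of the decoy. Move each of these *clusters* by an independent uniform isometry of $\mathcal X$. Let $X$ be their total mass.
2. Add $\lfloor m-X\rfloor$ independent uniform *filler* strings of weight 1. If $X$ is not an integer, add one more to bring the total weight to $m$.
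3. Divide all weights by $m$.

If $X>m$, let $D_i$ be arbitrary.

**Idealized samples.** Draw $N$ independent uniform rows from the decoy, and move the nonzero columns to the front. Let $\beta_N$ be the law of the resulting matrix. Padding with zero columns, define measures on $N\times n$ matrices by
$$\nu_{i,N}=\mathbf 1[N\le L]\,M_N(\mu_i)+K^{N-1}\beta_N.$$
By (iii), the total mass $z_N$ of $\nu_{i,N}$ does not depend on $i$. *Experiment $i$* generates a list of rows as follows, with all choices independent.

1. For each $N\ge1$, create $\mathrm{Poi}(a\lambda^Nz_N/N!)$ *blocks* of $N$ rows. Each block draws a *core* matrix from $\nu_{i,N}/z_N$, and applies one uniform isometry of $\mathcal X$ to all its rows.
2. Let $\zeta=1-e^{-\lambda}$ and $\bar F=m-\mathbb E_0X$, where $\mathbb E_0$ refers to $D_0$. Draw $\mathrm{Poi}(\zeta\bar F)$ uniform strings. Include each as a filler row $\mathrm{Poi}(\lambda)$ times, conditioned on this number being positive.
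3. Shuffle all rows uniformly.

If there are at least $3s$ rows, run the tester on the first $s$. Otherwise, reject without any query.

**Lemma 4.3.** *For every tester with at most $s$ samples, the acceptance probabilities in Experiments 0 and 1 differ by at least $1/4$.*

Call everything except the cores the *side information*. It consists of the block sizes, the shuffle, the isometries, the filler rows and the tester's coins. Its law is the same in both experiments, and given it the cores are independent.

Let $\mathcal K$ be the expected conditional relative entropy of the query transcript in Experiment 1 with respect to Experiment 0, given the side information. Lemma 4.3 and Pinsker's inequality give
$$\mathcal K\ge1/8.\tag{4}$$

Let $\Delta_N$ be the relative entropy of $\nu_{1,N}/z_N$ with respect to $\nu_{0,N}/z_N$. It vanishes for $N>L$ by definition, and for $N\le2$ by (iii). For $3\le N\le L$, bound it by the $\chi^2$-divergence. Properties (iv) and (ii) then give
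$$z_N\Delta_N\le\sum\frac{(\nu_{1,N}-\nu_{0,N})^2}{\nu_{0,N}}\le\eta^4R^{2N}\sum_U\mu_0(U)\|U\|^N\le C_0\eta^4R^{3N}.\tag{5}$$

*Proof of Theorem 4.1.* Use the decoy $\{0^n\}$, so that all cores vanish outside their first $r$ columns. Fix the tester's coins. Let $Q_i$ be the set of coordinates queried in row $i$, so that $\sum_i|Q_i|\le q$.

Consider a block $C$ whose isometry has permutation $\pi$. Given the side information, the tester learns only the core entries in
$$E_C=\{(i,j):i\in C,\ j\le r,\ \pi(j)\in Q_i\}.$$
If two lines cover $E_C$, the block contributes nothing to the relative entropy, by (iii). Otherwise it contributes at most $\Delta_{|C|}$. In that case, by Kőnig's theorem, $E_C$ has three entries in distinct rows and distinct columns.

For three given rows $i_1,i_2,i_3$ of $C$, the probability over $\pi$ that they contain such entries is at most
$$\frac{r^{(3)}}{n^{(3)}}|Q_{i_1}||Q_{i_2}||Q_{i_3}|\le\Big(\frac Rn\Big)^3|Q_{i_1}||Q_{i_2}||Q_{i_3}|.$$
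When there are at least $3s$ rows, the shuffle places three given row indices in a given block of size $N$ with probability at most $N^{(3)}/s^3$. Summing over triples and blocks, and using (5) and (3), we get
$$\mathcal K\le\Big(\frac{Rq}{ns}\Big)^3\sum_{N=3}^L\frac{a\lambda^Nz_N\Delta_N}{(N-3)!}\le\Big(\frac{Rq}{ns}\Big)^3aC_0\eta^4(\lambda R^3)^3e^{\lambda R^3}=O\Big(\frac{R^{12}\eta^4q^3}{n^3m^2}\Big).$$
Comparing with (4) proves the theorem. ∎

## 5 An adaptive lower bound for $m$-uniformity testing

**Theorem 5.1.** *Assume (2), and let $d\ge1$ be an integer with $\binom nd\ge m$. Every tester with at most $s$ samples makes*
$$\Omega\Big(\frac{m^2n}{L^{20}\,d\,\varepsilon^4s^2}\Big)$$
*queries.*

Since $\binom nd\ge(n/d)^d$, one can always take $d=\lceil\log_2m\rceil$. If $m\le2^{\sqrt n}$, one can take $d=\lceil2\log_nm\rceil$.

*Proof.* Let the decoy consist of $K=\lfloor c_1/\lambda\rfloor\le m$ strings with exactly $d$ ones each. By (3), $K\ge2R^3$. A core with $N$ rows vanishes outside its first $r_N=\min\{n,NRd\}$ columns.

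Consider a block $C$ of size $N$ with isometry $x\mapsto\pi(x)\oplus v$. Say that $C$ is *opened* when one of its rows is first queried at a coordinate in $\pi(\{1,\dots,r_N\})$. Until then, every answer from $C$ is the corresponding bit of $v$.

Given the side information, we can therefore simulate the tester by revealing each core only when its block is opened. Data processing and the chain rule give
$$\mathcal K\le\mathbb E_1\sum_C\mathbf 1[C\text{ is opened}]\,\Delta_{|C|},\tag{6}$$
where $\mathbb E_1$ refers to Experiment 1.

**Opening a block is expensive.** Let $q_C$ be the number of queries to $C$. Condition on everything except $\pi$ and the core of $C$. Run the tester with every row of $C$ replaced by $v$. This run makes a fixed sequence of $T$ queries to $C$. Let $H$ be the index of the first of them whose coordinate lies in $\pi(\{1,\dots,r_N\})$, with $H=\infty$ if there is none.

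The real run makes the same queries up to and including that one. Hence $C$ is opened exactly when $H\le T$, and $q_C\ge\min\{H,T\}$. Put $u=r_N/n$. Since $\pi$ is uniform, $\Pr[H\le j]\le ju$ for every $j$. Therefore
$$\mathbb E\,q_C\ge\sum_{j=0}^{T-1}\max\{0,1-ju\}\ge\frac12\min\{T,1/u\}\ge\frac{\Pr[C\text{ is opened}]}{2u}.$$

**Conclusion.** Substitute this in (6). Using $\sum_Cq_C\le q$, the bound (5), and $z_N\ge K^{N-1}$, we obtain
$$\mathcal K\le\frac{2q}n\max_{N\ge3}r_N\Delta_N\le\frac{2C_0\,qd\,\eta^4R^4}n\max_{N\ge3}N\Big(\frac{R^3}K\Big)^{N-1}=\frac{6C_0\,qd\,\eta^4R^{10}}{nK^2}.$$
The maximum is attained at $N=3$ because $R^3/K\le1/2$. Since $K=\Theta(m/s)$, the theorem follows from (4). ∎

*Proof of Corollary 1.4.* With $L=\lceil\log_2m\rceil$, condition (2) permits up to $m/(C\log^6m)$ samples. For any fixed $\gamma'>0$, a constant $L$ permits up to $m^{1-\gamma'}$ samples.

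Suppose a tester uses $s$ samples and $q$ queries, and that $\min\{s,q\}$ is a permitted sample size. Theorem 5.1 gives
$$q\cdot\min\{s,q\}^2=\Omega\big(t_*^3/(L^{20}d)\big).$$
This proves the lower bounds in items 1–3. In items 2 and 3, a value of $q$ above the permitted range already satisfies the claimed bound. Theorem 4.1 gives the lower bounds in item 4 in the same way.

In all the stated ranges, $\sqrt m/\varepsilon^2\le m^{2/3}/\varepsilon^{4/3}$. The upper bounds in items 1 and 2 follow from Theorem 3.1, with $t=\Theta(\min\{s,t_*\})$ and $t=t_*$ respectively. Item 3 follows from Theorem 3.2 with $t=m^{2/3}(n/\log_nm)^{1/3}$.

For item 4, Algorithm 1 with $k=1$ is non-adaptive and makes $O(n\,s(1))$ queries. For fixed $\varepsilon$, the non-adaptive tester of [GR23b, Corollary 2.3] makes $\tilde O(m)$ queries when $n/\log m$ exceeds a suitable constant. For smaller $n$, the term $m^{2/3}n$ is the minimum. ∎

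## A Deferred proofs from Section 3

*Proof of Lemma 3.3.* Let $u=mD(x)$ and $v=mw(x)=\min\{u,|u-1|\}$. Checking $u\le1/2$ and $u\ge1/2$ separately gives $v^2\le4u\phi(u)$ and $v^2\le2\phi(u)$. Take square roots, sum over $B$, and apply Cauchy–Schwarz. ∎

*Proof of Lemma 3.4.* For $N\sim\mathrm{Poi}(y)$, we have $\mathbb EN^{(i)}=y^i$ and
$$\mathbb E[N^{(i)}N^{(i')}]=\sum_j\binom ij\binom{i'}jj!\,y^{i+i'-j}.$$
So the term of $Z$ at a string with $mD(x)=u$ has mean $\phi(u)$ and variance
$$\frac{u\phi'(u)^2}{\lambda}+\frac{u^2\phi''(u)^2}{2\lambda^2}+\frac{u^3\phi'''(u)^2}{6\lambda^3}=\frac{\phi(u)(3u-1)^2}\lambda+\frac{2u^2(3u-2)^2}{\lambda^2}+\frac{6u^3}{\lambda^3}.$$
The terms are independent. For $u\in\{0,1\}$, the mean is zero and the variance is at most $6u\kappa(\lambda)$. Chebyshev's inequality proves (i).

For (ii), write $\Phi=\Phi(B)$. The strings with $u\le2$ contribute $O(\Phi/\lambda+M\kappa(\lambda))$ to the variance. For $u>2$ we have $u^3\le4\phi(u)$, so these strings contribute $O(\Phi^{5/3}/\lambda+\Phi^{4/3}/\lambda^2+\Phi/\lambda^3)$. Hence
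$$\Pr[Z\le\theta]\le\frac{4\,\mathrm{Var}Z}{\Phi^2}=O\Big(\frac{M\kappa(\lambda)}{\theta^2}+\frac1{\lambda\theta}+\sum_{j=1}^3(\lambda^3\theta)^{-j/3}\Big).$$
The hypotheses give $\lambda\theta\ge\sqrt{\Gamma M}\ge\sqrt\Gamma$ and $\lambda^3\theta\ge\Gamma M/\theta\ge\Gamma$. This proves (ii). ∎

*Proof of Lemma 3.5.* Scan the strings in order of increasing $\rho$. Put $x$ in $F$ if $\mathrm{Ball}(x,\rho(x))$ is disjoint from the balls already chosen. The chosen balls are disjoint and have measure at least $\alpha$, which bounds $|F|$. Each other ball meets a chosen ball of no larger radius, so $d_H(x,F)\le2\rho(x)$.

Let $S=\{x:D(x)>1/(2m)\}$ and $V=\mathbf 1_S/m$, so that $|D-V|=w$. Partition $\mathcal X$ into cells $C_f$, for $f\in F$, by assigning each string to a nearest point of $F$. Put $\omega_f=\sum_{x\in C_f}w(x)d_H(x,f)$. Round each $mD(C_f)$ up or down to an integer $a_f$, so that $\sum_fa_f=m$.

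We turn the sets $S\cap C_f$ into disjoint sets $S_f$ of sizes $a_f$. Each deleted or added string $x$ is charged $d_H(x,f)/m$. All deletions are done first.

*Deletions.* If $y=|S\cap C_f|-a_f>0$, delete the $y$ strings of $S\cap C_f$ nearest to $f$. For $x\in S\cap C_f$, the numbers $\max\{0,1-mD(x)\}$ lie in $[0,1]$, are at most $mw(x)$, and sum to at least $y-1$. So the $y-1$ smallest distances to $f$ sum to at most $m\omega_f$. The total charge is at most $\omega_f+1/m$.

*Additions.* Otherwise we must add at most $mw(C_f)+1$ strings. Choose them among the $2^\ell\ge m$ strings that agree with $f$ outside the first $\ell$ coordinates. Fewer than $m$ strings are in use before each addition, so an unused one exists. The total charge is at most $(\ell/n)w(C_f)+1/m$.

For every 1-Lipschitz $g:\mathcal X\to[0,1]$, writing $g=(g-g(f))+g(f)$ gives
$$\sum_{x\in C_f}g(x)D(x)-\sum_{x\in S_f}\frac{g(x)}m\le\omega_f+(\text{charge of }f)+\frac1m\le2\omega_f+\frac\ell nw(C_f)+\frac2m.$$
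Summing over $f$ bounds the distance from $D$ to the uniform distribution on $\bigcup_fS_f$ as claimed. ∎

*Proof of Lemma 3.6.* Let $W=w(\mathcal X)\le1$. The measure $V$ above is at $\ell_1$-distance $W$ from $D$, so its total mass is within $W$ of 1. Adding or deleting strings gives an $m$-uniform distribution at total variation distance at most $W$ from $D$. Thus $W\ge\varepsilon$.

Suppose first that $W\ge\varepsilon\sqrt k/20$. Then $\varepsilon^2k\le400$, and Lemma 3.3 gives $\Phi(\mathcal X)\ge m\varepsilon^2k/1600$. So (b) holds.

Now assume $W<\varepsilon\sqrt k/20$. Then $k>400$, and so $k\le\varepsilon^2m$. Apply Lemma 3.5 with $\mu=w$ and $\alpha=8\varepsilon/k\le W$. It gives
$$\varepsilon\le4\sum_xw(x)\rho(x)+\frac{\ell W}n+\frac\varepsilon4.\tag{7}$$
Let $A_j=\{x:\rho(x)>2^{-j}\}$. This set satisfies the ball condition in (a). So if (a) fails, then $w(A_j)<\varepsilon_j$ for every $j\ge1$, and
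$$\sum_xw(x)\rho(x)\le\sum_{j\ge1}2^{-j}w(A_j)\le14c\varepsilon<\varepsilon/16.$$
By (7), $W>\varepsilon n/(2\ell)$. It follows that $\ell>10n/\sqrt k\ge10\sqrt k$, and therefore $m\ge k^4$.

Take the largest $j$ with $\varepsilon_j\le W/2$; it is at least 1. Put $\delta=2^{1-j}$. Since $\varepsilon_{j+1}>\varepsilon n/(4\ell)$, we have $\delta^{0.9}\le16c\ell/n$, and in particular $\delta\le1/2$. The binary entropy of $\delta$ is $O(\delta^{0.9})$. So a ball of radius $\delta$ contains at most $2^{O(c\ell)}\le m^{1/4}$ strings.

The set $B=\mathcal X\setminus A_j$ has $w(B)\ge W/2$. It is covered by the balls of radius $\delta$ around the points of $F$, so $|B|\le Wkm^{1/4}/(8\varepsilon)$. Lemma 3.3 now gives
$$\Phi(\mathcal X)\ge\frac{m^2W^2}{8|B|}\ge\frac{m^{7/4}W\varepsilon}k\ge m\varepsilon^2k^2,$$
which implies (b). ∎

*Proof of Lemma 3.7.* For fixed $x$, the values $f_i(x)$ are independent fair bits, so $\Pr[x\in B]=1/k$. Evaluate the forms in order, and stop at the first nonzero value. The expected cost is at most $\sum_i2^{1-i}i/\delta\le4/\delta$.

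Suppose $d_H(x,y)>\delta$. The bit $f_i(x)+f_i(y)$ is independent of $f_i(x)$. It is fair if some chosen coordinate separates $x$ from $y$, and this fails with probability at most $e^{-i}$. Hence
$$\Pr[x,y\in B]\le k^{-2}\prod_{i\ge1}(1+e^{-i})\le2k^{-2}.$$

Let $Y=w(A\cap B)$, so that $\mathbb EY=w(A)/k$. Separating distant pairs from close pairs gives
$$\mathbb EY^2\le\frac{2w(A)^2}{k^2}+\frac{w(A)}k\cdot\frac{8\varepsilon}k\le\Big(2+\frac8c\Big)(\mathbb EY)^2.$$
Put $p=1/(8(2+8/c))$. The Paley–Zygmund inequality gives $\Pr[Y\ge\mathbb EY/2]\ge2p$. Markov's inequality gives $\Pr[D(B)>1/(pk)]\le p$. ∎

## B Deferred proofs from Section 4

*Proof of Lemma 4.2.* Write $[U]$ for the unit measure on the shape $U$. Call a signed measure $\psi$ on shapes *invisible* if, for $1\le N\le L$, the measure $M_N(\psi)$ has zero marginal on the union of any two lines.

It suffices to check two rows and two columns. Indeed, $M_N(\psi)$ is invariant under flipping any column. So its marginal on a row and a column is the product of its marginal on that column and the uniform law on the rest of the row.

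**Step 1: interpolation at integer weights.** Let $\mathcal N=\{0,1,4,9,\dots,L^2\}\cup\{5,6,7\}$, and let $P_k$, for $k\in\mathcal N$, be the Lagrange basis polynomials on these nodes. For nonzero $k\in\mathcal N$, define
$$\alpha_k=\eta^{-2}\big(\tfrac12P_k(1+\eta)+\tfrac12P_k(1-\eta)-P_k(1)\big).$$
All sums over $k$ below range over nonzero nodes. Put $\sigma_0=\frac12[(1+\eta)\mathbf e]+\frac12[(1-\eta)\mathbf e]-[\mathbf e]$. Since $M_N(y\mathbf e)=y^NM_N(\mathbf e)$, interpolating $y^N$ gives
$$M_N\Big(\sigma_0-\eta^2\sum_k\alpha_k[k\mathbf e]\Big)=0\qquad(1\le N\le L).\tag{8}$$

We next bound $\alpha_k$. Cauchy's estimate for the Taylor coefficients of $P_k$ at 1 gives $|\alpha_k|\le2\max_{|y|\le2}|P_k(y)|$, where $y$ is complex. On this disc, the numerator of $P_k$ has modulus at most $\prod_{k'\ne k}(k'+2)=O((L!)^2/k)$.

For $k=j^2$, the denominator has modulus
$$\tfrac12(L+j)!\,(L-j)!\,|k-5||k-6||k-7|=\Omega((L!)^2k^3).$$
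For $k\in\{5,6,7\}$, its modulus is at least $(L!)^2\prod_{i=1}^L|1-k/i^2|=\Omega((L!)^2)$. Thus $|\alpha_k|=O(k^{-4})$. All but three nodes are squares, so
$$\sum_kk^3|\alpha_k|=O(1).\tag{9}$$

**Step 2: matching two columns.** Fix $4\le k\le L^2$, and distinct strings $v_1,\dots,v_k\in\{0,1\}^b$. For $\tau\in\{0,1,2,3\}$, let $G_{k,\tau}$ be the sum, over $i$, of a unit mass at the string consisting of $\tau$ copies of $v_i$ followed by zeros. Then $G_{k,0}=k\mathbf e$, and the other three shapes are flat. Put
$$\Gamma_k=\sum_{\tau=0}^3(-1)^\tau\binom3\tau[G_{k,\tau}].$$

The coordinates of $G_{k,\tau}$ are of $b+1$ kinds: there are $\tau$ copies of each of the $b$ bits, and $r-b\tau$ zero coordinates. The projection on two coordinates depends only on their kinds. The number of ordered pairs of distinct coordinates of given kinds is a polynomial in $\tau$ of degree at most two.

Hence every two-column marginal of $M_N(G_{k,\tau})$ is a polynomial in $\tau$ of degree at most two. Its third difference vanishes, so $M_N(\Gamma_k)$ has zero two-column marginals.

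**Step 3: matching two rows.** For a shape $U$ of mass $k$, a two-row marginal of $M_N(U)$ equals $k^{N-2}M_2(U)$. Isometries act transitively on ordered pairs at a given distance. So $M_2(U)$ is determined linearly by the polynomial
$$\mathcal E(U)=\sum_{v,v'}U(v)U(v')\,\xi^{|v-v'|}.$$
Extending $\mathcal E$ linearly to signed measures on shapes, we have
$$\mathcal E(\Gamma_k)=2\sum_{i<i'}\big(1-\xi^{|v_i-v_{i'}|}\big)^3.$$

We cancel these terms one at a time. For $1\le h\le b$, embed $\{0,1\}^3$ in $\{0,1\}^r$ by repeating each bit $h$ times and appending zeros. Let $I_h$ be the indicator of the image. Let $\chi_h$ equal $(-1)^{y_1+y_2+y_3}$ at the image of $y$, and zero elsewhere. Let $Y_k$ be the indicator of any $k-4$ strings with last coordinate 1. Put
$$U_{k,h}=Y_k+\tfrac12I_h,\qquad H_{k,h}=[U_{k,h}]-\tfrac12\big[U_{k,h}+\tfrac12\chi_h\big]-\tfrac12\big[U_{k,h}-\tfrac12\chi_h\big].$$
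All three shapes have mass $k$, and the last two are flat.

The projection of $\chi_h$ on any two coordinates is zero, so $M_N(H_{k,h})$ has zero two-column marginals. Expanding the quadratic form gives
$$\mathcal E(H_{k,h})=-\tfrac14\sum_{v,v'}\chi_h(v)\chi_h(v')\xi^{|v-v'|}=-2(1-\xi^h)^3.$$
Therefore
$$\psi_k=\Gamma_k+\sum_{i<i'}H_{k,|v_i-v_{i'}|}$$
is invisible. It gives weight 1 to $k\mathbf e$, and it is negative only on flat shapes. Also $\sum_U|\psi_k(U)|\,\|U\|=O(k^3)$.

**Step 4: the two measures.** Let $\bar U$ denote the indicator of the support of $U$. Define
$$\sigma=-\sum_k\alpha_k[k\mathbf e]+\sum_{k\ge4}|\alpha_k|\psi_k,$$
$$\mu_0=[\mathbf e]+\sum_U|\sigma(U)|\,[\bar U],\qquad\mu_1=\mu_0+\sigma_0+\eta^2\sigma.$$

For a node $k\ge4$, the weight of $k\mathbf e$ in $\sigma$ is $|\alpha_k|-\alpha_k\ge0$. So $\sigma$ is negative only on flat shapes, and for these $U=\bar U$. It follows that $\mu_1\ge0$, and (i) holds.

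By (8) and Step 3, $\mu_1-\mu_0$ is invisible. This is (iii).

Every shape $U$ in $\sigma$ has $\|U\|\le L^2$ and nonzero values at least $1/2$, so $\|\bar U\|\le2\|U\|\le R$. By (9), $\sum_U\mu_0(U)\|U\|=O(1)$. The sum for $\mu_1$ is the same, by (iii) with $N=1$. This proves (ii).

Finally, $|M_N(\sigma_0)|\le\eta^22^NM_N(\mathbf e)$, and $M_N(U)\le R^NM_N(\bar U)$ for every shape in $\sigma$. Summing these bounds gives (iv). ∎

*Proof of Lemma 4.3.* By (2), $m\ge1/c_0$, so terms of order $1/m$ are $O(c_1)$.

**Total mass.** Every cluster has mass at most $c_1/\lambda$. In both constructions, therefore,
$$\mathbb EX\le2a(C_0+1)\le m/2,\qquad\mathrm{Var}X\le c_1m/(2\lambda).$$
Chebyshev's inequality gives $\Pr[X>m]\le c_1$.

By Lemma 4.2(iii), the sums $\sum_U\mu_i(U)\|U\|^N$ do not depend on $i$ for $1\le N\le L$. Expanding the exponential and using (3), the two values of $\mathbb EX$ differ by at most
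$$aC_0\sum_{j\ge L}\frac{(\lambda R)^j}{j!}\le m(\lambda R)^L\le1.$$

**The instances satisfy the promise.** Suppose $X\le m$, so that at most $2m+1$ strings are placed. Treat each filler string as its own cluster. Two strings from different clusters are independent and uniform. By Hoeffding's inequality, all such pairs are at distance at least $1/4$, except with probability $(2m+1)^2e^{-n/8}=O(1/m)$. When this holds, $D_0$ is exactly $m$-uniform.

Except with a further probability $O(1/m)$, the distribution $D_1$ contains at least $a/4$ copies of $(1+\eta)\mathbf e$. The open balls of radius $1/8$ around these strings are disjoint, and each has $D_1$-mass $(1+\eta)/m$. An $m$-uniform distribution gives each ball a multiple of $1/m$.

Take any coupling $(x,y)$ of $D_1$ with an $m$-uniform distribution. For each ball, the event that exactly one of $x,y$ lies in it has probability at least $\eta/m$. On this event $d_H(x,y)\ge1/8$, because $x$ is either the center or at distance at least $1/4$ from it. Each outcome belongs to at most two such events. So
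$$\mathbb E\,d_H(x,y)\ge\frac1{16}\cdot\frac a4\cdot\frac\eta m=\varepsilon.$$

**The samples are close to the idealized ones.** Draw $\mathrm{Poi}(\lambda m)$ samples from $D_i$. By Poisson splitting, the numbers of copies of $U$ that receive exactly $N$ samples are independent Poisson variables, with means
$$ae^{\lambda\|U\|}\mu_i(U)\cdot e^{-\lambda\|U\|}\frac{(\lambda\|U\|)^N}{N!}=\frac{a\lambda^N}{N!}\mu_i(U)\|U\|^N.$$
For decoys, the corresponding mean is $a\lambda^NK^{N-1}/N!$. A uniform isometry of $\mathcal X$ absorbs both the averaging in $M_N$ and the column reordering in $\beta_N$.

So the clusters produce exactly the blocks of Experiment $i$, unless $X>m$ or a non-decoy cluster receives more than $L$ samples. The latter event has probability at most
$$aC_0\lambda\sum_{N>L}\frac{(\lambda R)^{N-1}}{N!}\le\lambda\le c_1.$$

Now condition on the clusters and their samples, with $X\le m$. The fractional filler string is sampled with probability at most $\lambda$. The number of other filler strings that are sampled is $\mathrm{Bin}(F,\zeta)$, where $F=\lfloor m-X\rfloor$. Given this number, their rows have the law used in Experiment $i$.

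By Fact 2.3, this binomial is within total variation distance $\zeta+\sqrt{\zeta/\bar F}\,|F-\bar F|$ of $\mathrm{Poi}(\zeta\bar F)$. Since $\zeta\le\lambda$ and $\bar F\ge m/2$, the expectation of that bound is at most
$$\lambda+\sqrt{2\lambda/m}\,\Big(\sqrt{c_1m/(2\lambda)}+2\Big)=O(\sqrt{c_1}).$$
Hence the real list of samples is within total variation distance $O(\sqrt{c_1})$ of the list in Experiment $i$.

Finally, $\Pr[\mathrm{Poi}(100s)<3s]<0.011$ by Chebyshev's inequality. The two acceptance probabilities therefore differ by at least $1/3-0.011-O(\sqrt{c_1})\ge1/4$. ∎
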